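# The Number of Traces Needed to Learn Web-Service Tasks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task graph records the relations that must hold among the objects passed between web services. A task graph on $n$ nodes can be learned from $O(n^2)$ traces, but the known learner faces an NP-hard problem when it acts. This paper asks how many traces a polynomial-time learner needs. We study an agent that chooses objects from lists given at the start of each episode, and a teacher who stops it at the first violated relation without naming that relation. For binary relations and tasks of treewidth $k\ge2$, we give a polynomial-time learner that needs $O(n^{k+1})$ traces, however long the lists are. Assuming non-uniform $\mathrm{FPT}\ne\mathrm{W}[1]$, we prove that no polynomial-time learner can guarantee $o(n^{k-1})$ traces. Limiting computation therefore raises the sample complexity from quadratic to arbitrarily high degree. Under the same assumption, we determine which hereditary classes of tasks of fixed arity can be learned efficiently. They are the classes that have bounded treewidth and exclude large copies of a pattern we call a windmill.

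**Keywords:** web services, apprenticeship learning, mistake bounds, computational sample complexity, treewidth

## 1. Introduction

An agent that books a trip through web services must choose flights, a hotel and a car that fit together. The rules saying what fits are seldom written down. Walsh, Littman and Borgida [21] proposed learning them from traces of a user performing the task. Their learner starts with every possible relation between every pair of nodes and deletes those that a trace contradicts. The number of traces it needs is quadratic in the size of the task.

That guarantee says nothing about running time. To act, the learner has to choose inputs that satisfy its hypothesis, and they show that this *input-selection problem* is NP-hard. One might hope that well-structured tasks escape the difficulty, since a known task of bounded treewidth can be executed in polynomial time [11]. However, the learner does not execute the true task. It executes a hypothesis that also contains every coincidence seen so far, and this hypothesis can be a complete graph when the true task is a path.

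In this work, we ask how many traces are needed when the agent must also be fast. We assume that the candidate objects for each node are listed at the start of an episode. We also assume that the teacher stops the agent at the first choice that breaks a rule, as a service does when it rejects a request. The teacher does not say which rule was broken.

For binary relations and treewidth $k$, we show that the answer lies between $n^{k-1}$ and $n^{k+1}$. The upper bound is unconditional. The lower bound assumes the non-uniform version of the worst-case conjecture $\mathrm{FPT}\neq\mathrm{W}[1]$, and it applies to mistake bounds that, like those of [21], do not depend on the lengths of the lists. Thus every class of bounded treewidth can be learned efficiently, but the quadratic bound is lost.

Our learner never identifies the true graph. It looks for an experiment, that is, an attempt that deliberately breaks a suspected rule and is informative whether or not the teacher objects. When no experiment exists, we prove that the solutions of the dense hypothesis decompose along the unknown true graph, which is enough to find one. The lower bound runs in the other direction. It uses an error-correcting code to make every experiment as hard as guessing $k-1$ hidden nodes at once.

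The next section defines the problem and states the two main theorems. Section 3 gives the learner for binary relations, and Section 4 handles relations of higher arity, where a second obstruction appears. Section 5 proves the lower bounds. Section 6 treats costs and unknown treewidth, and shows what happens without our assumptions on the protocol.

## 2. Terminology and Representation

### 2.1. Formal Problem Description

We keep the part of the model of [21] that concerns choosing inputs, and take the nodes of the task to be known. They are numbered $1,\dots,n$ in the order in which they are filled in. Let $\mathcal M$ be a set of $m$ relation names, and fix a bound $r$ on their arity. The *binary* case is $r=2$.

**Definition 1.** A *candidate edge* $e$ consists of a name in $\mathcal M$ and a nonempty *scope* $\sigma(e)$ of at most $r$ nodes. It is *checked at* the last node of its scope. The set of all candidate edges is $E$, so $|E|\le mn^r$. A *task* is a subset $T\subseteq E$, whose members are the *true* edges.

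Different orders of the arguments count as different names. A relation between a node and data supplied with the episode, such as the traveler's home city, is an edge with a one-node scope.

**Definition 2.** An *episode* gives a nonempty list $D_v$ of objects for each node $v$. For each candidate edge, it also gives a table of the tuples that satisfy that edge. An *assignment* chooses one object from each list. It *solves* a set of edges if it satisfies all of them.

Any fixed collection of polynomial-time relations yields such tables. Conversely, our lower bounds use $m=1$, and their tables can be produced by a membership test. To see this, give every object of every node a distinct identifier, and attach to it the list of tuples of earlier identifiers that are compatible with it.

**Definition 3.** In the *task learning problem*, a task $T$ is hidden from the agent. The agent faces a sequence of episodes, in each of which $T$ has a solution, and it attempts one assignment per episode. If the attempt does not solve $T$, the agent has made a *mistake*. The teacher then *stops* it at the first node at which a violated true edge is checked. The agent is told this node and receives a *trace*, which is a solution of $T$ for that episode.

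The number of traces used is the number of mistakes.

### 2.2. Efficient Learning

**Definition 4.** A learner runs in *polynomial time* if its time per episode is polynomial in $n$, $m$, the number of episodes so far, and the length $N$ of the longest list so far. Its *mistake bound* is a function of $n$ and $m$ alone that bounds its total number of mistakes. A class of tasks is *efficiently learnable* if it has a polynomial-time learner with a polynomial mistake bound.

The degrees of these polynomials may depend on the class. Our learners are deterministic. Our lower bounds in Section 5 also cover randomized learners, for which we count expected mistakes on episodes and traces fixed in advance.

With unlimited time, the method of [21] has mistake bound $|E|$. It keeps the set $C$ of edges that no trace has violated, and attempts a solution of $C$ if there is one. It can err only when there is none, and then the trace removes an edge from $C$.

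The *shape* of $T$ is the hypergraph on the $n$ nodes formed by its scopes of size at least two. The graph $G$ of $T$ joins two nodes when they share a scope of a true edge. A *tree decomposition* of $G$ is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. The *treewidth* of $T$ is the least $k$ for which $G$ has a decomposition with bags of size at most $k+1$. It need have nothing to do with the order of the nodes.

### 2.3. Main Results

The lower bounds of Section 5 use one assumption, the non-uniform form of $\mathrm{FPT}\ne\mathrm{W}[1]$ (see [9]).

**Assumption W.** There is no constant $d$ such that, for every $\kappa$, circuits of size $O(\nu^d)$ decide whether a graph on $\nu$ vertices has a $\kappa$-clique. The constant hidden in the $O$ may depend on $\kappa$.

**Theorem 1.** *Fix $k\ge2$ and consider binary tasks of treewidth at most $k$.*

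1. *There is a learner with mistake bound $mn^2+n^{k+1}$ that takes time $m(nN)^{O(k)}$ per episode.*
2. *Under Assumption W, no polynomial-time learner has mistake bound $o(n^{k-1})$, even when $m=1$.*

**Definition 5.** A *windmill* with $L\geq 2$ blades is a family of $L$ scopes such that any two intersect in the same nonempty *core*, and each has at least two nodes outside the core. A class of shapes is *hereditary* if it is closed under renaming nodes, deleting scopes, and deleting nodes that lie in no scope.

For example, a windmill arises when a checkout step tests many disjoint pairs of earlier choices against one payment method.

**Theorem 2.** *Fix $r$, and let $\mathcal F$ be a hereditary class of shapes of arity at most $r$. If $\mathcal F$ has bounded treewidth and its windmills have a bounded number of blades, then the tasks with shapes in $\mathcal F$ are efficiently learnable. Under Assumption W, they are not efficiently learnable otherwise.*

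Binary shapes contain no windmills. For them, the efficiently learnable hereditary classes are therefore those that are tractable when the task is known [12].

## 3. Learning Binary Tasks

### 3.1. Reasoning without the Graph

We first describe the sets of assignments that our learner can search. Write $a_S$ for the restriction of an assignment $a$ to a set $S$ of nodes. Write $a[B\leftarrow b]$ for the assignment that follows $b$ on $B$ and $a$ elsewhere. A *separation* of $G$ is a partition $(A,S,B)$ of the nodes with no edge between $A$ and $B$. Any of the parts may be empty.

**Definition 6.** A set $R$ of assignments is *$(G,k)$-split* if, for every separation $(A,S,B)$ of $G$ with $|S|\le k$,
$$a,b\in R\ \text{ and }\ a_S=b_S\quad\Longrightarrow\quad a[B\leftarrow b]\in R .$$
The *summary* of $R$ consists of its projections onto all nonempty sets of at most $k+1$ nodes. A *box* is a product of sublists $D'_v\subseteq D_v$. A *box query* asks whether $R$ meets a given box.

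**Lemma 1.** *Suppose $G$ has treewidth at most $k$ and $R$ is $(G,k)$-split. Given the summary of $R$, but not $G$, box queries on $R$ can be answered in time $(nN)^{O(k)}$.*

This is a standard use of local consistency [5], and a proof appears in Appendix A. By fixing one node at a time, box queries also produce a member of $R$ in any box that contains one.

We need a little more. Let $\Delta(a,b)$ be the set of nodes where $a$ and $b$ differ. Call $b$ *closest* to $a$ within a set of assignments if no member $b'$ has $\Delta(a,b')\subsetneq\Delta(a,b)$. Box queries find a member of $R$ that is closest to $a$ within a box. Visit the nodes in turn, and fix node $v$ to $a_v$ whenever the box still meets $R$ afterwards. Then take any remaining member $b$. If some $b'$ were strictly closer, a node of $\Delta(a,b)\setminus\Delta(a,b')$ would have been fixed.

### 3.2. Learning by Experiment

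The learner keeps a set $C$ of surviving edges, initially $E$. For each set $S$ of at most $k$ nodes, it also keeps a partition $\Pi_S$ of the remaining nodes, initially into singletons. Two invariants will hold:

- **(I1)** $T\subseteq C$.
- **(I2)** Each block of $\Pi_S$ lies within one connected component of $G-S$.

In the current episode, let $R_j$ be the set of assignments that satisfy all surviving edges checked at nodes $1,\dots,j$. The set $R_0$ of all assignments is $(G,k)$-split.

**Definition 7.** An *experiment at $j$* is a tuple $(S,e,a,b)$ with the following properties.

- The edge $e\in C$ has scope $\{u,j\}$ with $u<j$.
- The set $S$ has at most $k$ nodes and contains neither $u$ nor $j$, and these two nodes lie in different blocks of $\Pi_S$.
- The assignments $a\in R_j$ and $b\in R_{j-1}$ agree on $S\cup\{j\}$, and $b$ violates $e$.

An experiment tests the guess that $S$ separates $u$ from $j$.

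**Algorithm 1** (one episode).

1. Form the summary of $R_0$.
2. For $j=1,\dots,n$, search for an experiment $(S,e,a,b)$ at $j$.
   - If there is none, compute the summary of $R_j$ and continue.
   - If there is one, replace $b$ by an assignment closest to $a$ among the members of $R_{j-1}$ that agree with $b$ on $S\cup\{u,j\}$. Attempt $b$. If the teacher stops it at $j$, merge the blocks of $u$ and $j$ in $\Pi_S$. Otherwise delete $e$ from $C$. End the episode.
3. If $R_n$ is nonempty, attempt one of its members. Otherwise attempt any assignment, and if a trace is received, delete from $C$ the edges that it violates.

The first lemma below shows that an experiment teaches something correct. The second shows that the absence of experiments keeps the hypothesis tractable.

**Lemma 2.** *Suppose the invariants hold and $R_{j-1}$ is $(G,k)$-split. Then running an experiment at $j$ preserves the invariants.*

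*Proof.* Since $b\in R_{j-1}$, it satisfies all true edges checked before $j$. If it is not stopped at $j$, it also satisfies those checked at $j$. Hence $e\notin T$, and deleting $e$ preserves (I1).

For (I2), we show that $b$ is not stopped at $j$ when $u$ and $j$ lie in different components of $G-S$. Let $B$ be the component of $u$, and let $A$ be the remaining nodes outside $S$. Both $a$ and $b$ belong to $R_{j-1}$ and they agree on $S$, so $b'=a[B\leftarrow b]$ belongs to $R_{j-1}$. This assignment agrees with $b$ on $S\cup\{u,j\}$, and $\Delta(a,b')=\Delta(a,b)\cap B$. Because $b$ is closest to $a$, we get $\Delta(a,b)\subseteq B$.

Every true edge checked at $j$ has its scope in $A\cup S$, because $j\in A$. On these nodes $b$ agrees with $a$, and $a\in R_j$ satisfies the edge. So $b$ is not stopped at $j$. ∎

**Lemma 3.** *Suppose the invariants hold, $R_{j-1}$ is $(G,k)$-split, and there is no experiment at $j$. Then $R_j$ is $(G,k)$-split.*

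*Proof.* Take a separation $(A,S,B)$ with $|S|\le k$, and take $a,b\in R_j$ with $a_S=b_S$. The assignment $x=a[B\leftarrow b]$ belongs to $R_{j-1}$. Suppose it violates a surviving edge $e$ checked at $j$.

Now $x$ agrees with $a$ on $A\cup S$ and with $b$ on $B\cup S$, and both $a$ and $b$ satisfy $e$. So the scope of $e$ is a pair $\{u,j\}$ with one node in $A$ and the other in $B$. By (I2), these nodes lie in different blocks of $\Pi_S$. If $j\in A$, then $(S,e,a,x)$ is an experiment at $j$. If $j\in B$, then $(S,e,b,x)$ is one. Both cases contradict the hypothesis. ∎

*Proof of Theorem 1, part 1.* By Lemma 3, the set $R_{j-1}$ is split whenever the loop reaches $j$. By Lemma 2, experiments preserve the invariants. Step 3 preserves them because traces solve $T$.

We next bound the time. Lemma 1 supplies box queries on $R_{j-1}$. It also supplies them on $R_j$: once the object at $j$ is fixed, each edge checked at $j$ restricts just one list. The summary of $R_j$ takes one query per tuple. To find an experiment, enumerate $S$, $e$, the common values on $S\cup\{j\}$, and a value of $b_u$ that violates $e$. Then look for $a$ and $b$ in the corresponding boxes. All of this takes time $m(nN)^{O(k)}$.

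Finally, we count mistakes. Each experiment deletes an edge or merges two blocks. In step 3, a member of $R_n$ solves $T$ by (I1). If $R_n$ is empty, any trace violates a surviving edge. There are at most $mn^2$ deletions. There are at most $n^k+1$ sets $S$, each allowing at most $n-1$ merges, so there are at most $n^{k+1}$ merges. ∎

## 4. Learning Tasks of Higher Arity

Algorithm 1 relies on the fact that fixing node $j$ turns every edge checked there into a restriction on one list. With larger scopes we must fix several nodes, and the learner does not know which.

Say that a set $Q$ *covers* an edge if at most one node of its scope lies outside $Q$. A *hub* for $j$ is a set containing $j$ that covers every true edge checked at $j$.

**Lemma 4.** *For all $r$ and $L$ there is a constant $c$ with the following property. If a task of arity at most $r$ has no windmill with $L$ blades, then every node has a hub of size at most $c$.*

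The proof is an application of the sunflower lemma and appears in Appendix A.

**Proposition 1.** *Fix $k,c\ge1$. Tasks of treewidth at most $k$ in which every node has a hub of size at most $c$ have a polynomial-time learner with mistake bound $mn^r+n^{O(ck)}$.*

*Proof.* For the analysis, fix a smallest hub $Q_j$ for each node $j$. Every other member of $Q_j$ lies in a true edge checked at $j$, so it is adjacent to $j$ in $G$. Form $G^+$ from $G$ by making $\sigma(f)\cup Q_j$ a clique for each $j$ and each true edge $f$ checked at $j$. In particular, every $Q_j$ is a clique of $G^+$.

The graph $G^+$ has treewidth at most $w=c(k+1)-1$. To see this, take a decomposition of $G$ of width $k$ and replace each bag $W$ by $\bigcup_{j\in W}Q_j$. The bags containing a node $v$ remain connected, since $v\in Q_j$ implies that $v$ and $j$ shared a bag. Each $\sigma(f)$ is a clique of $G$ and so lay in a bag, whose replacement contains $\sigma(f)\cup Q_j$.

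The learner keeps surviving edges $C$ as before. For each $j$ it keeps a list of surviving hub candidates, initially all sets of size at most $c$ that contain $j$. It also keeps a list of surviving *guesses* $(j,Q,S,u)$, initially all those with $j\in Q$, $|Q|\le c$, $|S|\le w$ and $u\notin Q\cup S$. Call a guess *sound* if $Q=Q_j$, $Q\not\subseteq S$, and the component of $u$ in $G^+-S$ avoids $Q$.

We maintain that all true edges, all the hubs $Q_j$ and all sound guesses survive. We also show that each $R_j$ whose summary is computed is $(G^+,w)$-split. At node $j$, the learner searches for the following two kinds of test, in order.

*Hub tests.* A hub test consists of a surviving candidate $Q$, a surviving edge $e$ checked at $j$, and an assignment $x\in R_{j-1}$. The assignment must violate $e$ but satisfy all surviving edges checked at $j$ that $Q$ covers. Such a test can be found by enumerating the values on $Q\cup\sigma(e)$ and making box queries on $R_{j-1}$.

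The learner attempts $x$. If it is stopped at $j$, then $Q$ is not a hub and is discarded. Otherwise $e$ is not true and is deleted.

If there is no hub test, then for every surviving $Q$, the set $R_j$ is cut out of $R_{j-1}$ by the edges that $Q$ covers. Enumerating the values on any surviving $Q$ therefore gives box queries on $R_j$.

*Separation tests.* A separation test consists of a surviving guess $(j,Q,S,u)$, a surviving edge $e$ checked at $j$ with $\sigma(e)\setminus Q=\{u\}$, and assignments $a\in R_j$ and $b\in R_{j-1}$. The assignments must agree on $S\cup Q$, and $b$ must violate $e$. It is found by enumeration and box queries, as in Section 3.

The learner makes $b$ closest to $a$ within $R_{j-1}$, keeping its values on $S\cup Q\cup\{u\}$, and attempts it. If it is stopped at $j$, the guess is discarded. Otherwise $e$ is deleted.

A sound guess is never discarded. Indeed, let $B$ be the component of $u$ in $G^+-S$. As in Lemma 2, the assignment $a[B\leftarrow b]$ belongs to $R_{j-1}$ and agrees with $b$ on $S\cup Q\cup\{u\}$, so $\Delta(a,b)\subseteq B$. For each true edge $f$ checked at $j$, the clique $\sigma(f)\cup Q$ contains a node outside $S\cup B$, and hence avoids $B$. So $b$ satisfies $f$, as $a$ does.

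*No test exists.* We claim that $R_j$ is then split. Let $(A,S,B)$ be a separation of $G^+$ with $|S|\le w$. Let $a,b\in R_j$ agree on $S$, and suppose that $x=a[B\leftarrow b]\notin R_j$.

We have $x\in R_{j-1}$, and there is no hub test. So $x$ violates a surviving edge $e$ checked at $j$ that $Q_j$ covers. The scope of $e$ meets both $A$ and $B$. The clique $Q_j$ avoids one of them, say $B$, after exchanging $(A,a)$ with $(B,b)$ if necessary. Then $\sigma(e)\setminus Q_j$ is a single node $u\in B$, and $Q_j$ meets $A$. The guess $(j,Q_j,S,u)$ is therefore sound. Together with $e$, $a$ and $x$, it forms a separation test, which is a contradiction.

If no node has a test, the learner finishes as in step 3 of Algorithm 1. Every mistake removes an edge, a hub candidate or a guess, which gives the stated bound. ∎

Lemma 4 and Proposition 1 prove the positive half of Theorem 2.

## 5. Lower Bounds

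### 5.1. From Learners to Circuits

A reduction from clique cannot play the teacher directly, because it cannot produce traces. We get around this by building a finite history of traces into a circuit.

**Definition 8.** A *$\kappa$-trap* with error $\varepsilon$ and degree $d$ has three parts. The first is a distribution over tasks on $n$ nodes, with $m=1$. The second is an episode $I(H)$ for each graph $H$ with at least one edge. The third is a rule that reads a $\kappa$-tuple of vertices, the *proposal*, from each assignment. They must satisfy the following conditions.

- **(a)** If $H$ has a $\kappa$-clique, then some assignment $\tau(H)$ solves every task in the support of the distribution.
- **(b)** If the proposal of $x$ is not a $\kappa$-clique, then there is a node $j(H,x)$ at which the teacher stops $x$ with probability at least $1-\varepsilon$ over the task.
- **(c)** Episodes and proposals can be computed in time $O(\nu^d)$, where $\nu$ is the number of vertices of $H$. The hidden constant may depend on the trap.

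**Lemma 5.** *Fix a polynomial-time learner and a degree $d$. Suppose that for every $\kappa\ge2$ there are a $\kappa$-trap of degree $d$ and error $\varepsilon$, and an integer $K\ge1$ with $8K\varepsilon\le1$, such that the learner has mistake bound $K$ on the tasks of the trap. Then Assumption W is false.*

*Proof.* Fix $\kappa$ and $\nu$. Call a graph on $\nu$ vertices *positive* if it has a $\kappa$-clique. Given positive graphs $H_1,\dots,H_{4K}$ and a random seed for the learner, present the episodes $I(H_i)$ in order. As long as the learner's attempt $x$ does not propose a clique, answer that it was stopped at $j(H_i,x)$, and show it $\tau(H_i)$. Say that the seed *fails* on the sequence if none of the $4K$ proposals is a clique.

Consider a failing seed. By (a) and (b), with probability at least $1-4K\varepsilon\ge1/2$ over the task, all our answers are those of a real teacher. The learner then makes $4K$ mistakes. Its expected number of mistakes is at most $K$, so a random seed fails with probability at most $1/2$.

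There are at most $2^{4K\nu^2}$ sequences. By a union bound, as in [1], we can fix $4K\nu^2+1$ seeds such that on every sequence at least one of them does not fail.

Run one copy of the learner for each of these seeds. As long as there is a positive graph on which no copy proposes a clique, present that graph to all copies and answer each as above. By the choice of seeds, this process halts after fewer than $4K$ rounds. At that point, for every positive graph, some copy would propose a clique in the next episode.

Build the seeds and these histories into a circuit. On input $H$, the circuit rejects if $H$ has no edges. Otherwise it forms $I(H)$, runs each copy for its time bound, and accepts if some proposal is a $\kappa$-clique. Each history is consistent with some task of the trap, so the time bound is valid on positive graphs. The circuit accepts exactly the positive graphs. Since $n$ and $K$ do not depend on $\nu$, its size is $O(\nu^{d'})$ for an exponent $d'$ independent of $\kappa$. ∎

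In the traps below, any candidate edge that we do not mention is satisfied by all tuples and is not true.

### 5.2. The Exponent of the Mistake Bound

We now prove part 2 of Theorem 1. The surviving edges will encode a clique problem, although the true edges form a graph of treewidth $k$. The encoding must ensure that the first departure from it violates either a true edge for certain or nearly all of a large family of edges. To achieve this, we store the chosen vertices in a bivariate polynomial and let each node hold its restriction to a line. Crossing lines check one another, as in secret sharing and low-degree testing [3, 19].

**The encoding.** Put $p=k-1$ and $h=\binom{\kappa}{2}$. Let $q\ge\kappa+p+3h$ be a prime, to be chosen later, and let $\mathbb F$ be the field with $q$ elements. Given $H$, let $\ell$ be the least positive integer with $q^{h\ell}\ge\nu$. Identify the vertices of $H$ with distinct polynomials $z(X)$ of degree less than $h$ with coefficients in $\mathbb F^\ell$.

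Choose distinct elements $y_{st}\in\mathbb F$ for $1\le s<t\le\kappa$. Let $\Lambda_{st}(Y)$ be the polynomial of degree less than $h$ that equals $1$ at $y_{st}$ and $0$ at the other chosen elements. Define
$$\Phi_s(X,Y)=\sum_{t>s}\Lambda_{st}(Y)+X^h\sum_{t<s}\Lambda_{ts}(Y).$$
For vertices $z_1,\dots,z_\kappa$, define
$$P_t(X,Y)=\sum_{1\le s\le t}\Phi_s(X,Y)\,z_s(X),$$
so that $P_t=0$ for $t\le0$. Each $P_t$ has total degree less than $3h$, and
$$P_\kappa(X,y_{st})=z_s(X)+X^hz_t(X). \tag{1}$$

**The nodes.** There are layers $t=1-p,\dots,\kappa$, filled in this order. Layer $t$ has a node $(t,\beta)$ for each $\beta\in\mathbb F$, which represents the line $Y=(\kappa-t)X+\beta$. Different layers have different slopes. For $t\ge1$, a *selector* node $v_t$ comes immediately before layer $t$. Thus $n=(\kappa+p)q+\kappa$.

**The lists.** The list of a selector is the vertex set of $H$. The proposal of an assignment is its tuple of selector values.

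The list of a line in layer $t$ consists of pairs $(f,\zeta)$. Here $f(X)$ is a polynomial of degree less than $3h$ with coefficients in $\mathbb F^\ell$. The *window* $\zeta$ gives a vertex $\zeta_s$ for each $s$ with $\max(1,t-p+1)\le s\le t$. We impose two restrictions:

- In the layers $t\le0$, the window is empty and only $f=0$ is allowed.
- At the node $(\kappa,y_{st})$, the polynomial $f$ must have the form $z+X^hz'$ for adjacent vertices $z,z'$.

Each list has at most $\nu^pq^{3h\ell}\le q^{3h}\nu^{p+3}$ entries. The degree of the trap therefore depends only on $k$.

**The edges.** For $t\ge1$, the *selector edge* between $v_t$ and $(t,\beta)$ requires $\zeta_t$ to equal the value of $v_t$.

For $t\ge1$ and $1\le i\le p$, a *crossing edge* joins each $(t-i,\gamma)$ to each $(t,\beta)$. Let their objects be $(f',\zeta')$ and $(f,\zeta)$, and let the two lines meet at $(\xi,\eta)$. The edge requires the windows to agree wherever both are defined. It also requires
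$$f(\xi)=f'(\xi)+\sum_{s=\max(1,\,t-i+1)}^{t}\Phi_s(\xi,\eta)\,\zeta_s(\xi). \tag{2}$$

**The task.** Choose $\gamma_t\in\mathbb F$ independently and uniformly for each layer, and call $(t,\gamma_t)$ the *key* of that layer. The true edges are all the selector edges, together with the crossing edges whose earlier endpoint is a key.

**Lemma 6.** *Every such task has treewidth at most $k$.*

*Proof.* For $t=1,\dots,\kappa$, run through $\beta\in\mathbb F$ with $\gamma_t$ last. For each $\beta$, form the bag consisting of $v_t$, the node $(t,\beta)$, and the keys of the preceding $p$ layers. These bags have $p+2=k+1$ nodes and contain every true edge. The bags containing any given node are consecutive. Nodes that appear in none of them are isolated and receive bags of their own. ∎

**Lemma 7.** *The construction is a $\kappa$-trap with error $(3h/q)^p$.*

*Proof.* Consider an assignment with selector values $z_1,\dots,z_\kappa$. Call the line $(t,\beta)$ *honest* if its window agrees with these values and
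$$f(X)=P_t\bigl(X,(\kappa-t)X+\beta\bigr).$$
Lines in layers $t\le0$ are always honest. Selector edges at honest lines are satisfied, and so are crossing edges between honest lines.

If $z_1,\dots,z_\kappa$ form a clique, then by (1) the lists allow every line to be honest. This gives condition (a).

Suppose they do not form a clique. The polynomial in (1) determines $z_s$ and $z_t$, so some line of the last layer is dishonest. Let $j=(t,\beta)$ be the first dishonest line, with object $(f,\zeta)$. This node does not depend on the keys, and no edge checked before it is violated. There are three cases.

1. If $\zeta_t\ne z_t$, then the selector edge at $j$ is violated, and it is true.
2. If $\zeta_s\ne z_s$ for some $s<t$, then $s$ also belongs to the windows of layer $t-1$. Every crossing edge from that layer to $j$ is violated, including the true one.
3. Otherwise the window is correct, and $g(X)=f(X)-P_t(X,(\kappa-t)X+\beta)$ is nonzero. Its degree is less than $3h$, so it has fewer than $3h$ roots. The lines of layer $t-i$ are honest, so (2) holds for one of them exactly when $g(\xi)=0$ at the crossing point. These $q$ lines cross the line $j$ at $q$ different values of $\xi$. Hence the true edge from layer $t-i$ is satisfied with probability less than $3h/q$. The $p$ keys involved are independent.

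In every case the teacher stops the attempt at $j$ with probability at least $1-(3h/q)^p$. This gives condition (b). Condition (c) follows from the bound on the lists. ∎

*Proof of Theorem 1, part 2.* Suppose a polynomial-time learner has mistake bound $K(n)=o(n^p)$. We may take $K(n)$ to be a positive integer. Fix $\kappa$. Since $n\le(2\kappa+p)q$, the error of the trap is $O(n^{-p})$ as $q$ grows. Thus $8K(n)\varepsilon\le1$ for a large enough prime $q$. Lemmas 5, 6 and 7 now contradict Assumption W. ∎

### 5.3. The Two Obstructions

*Proof of the negative half of Theorem 2.* Suppose that $\mathcal F$ has a polynomial-time learner with a polynomial mistake bound $K(n)$. In each of the two cases we construct traps to which Lemma 5 applies.

*Unbounded treewidth.* Here we use the reduction of Grohe, Schwentick and Segoufin [12]. Graphs of sufficiently large treewidth contain the $\kappa\times\kappa$ grid as a minor [18]. Choose a shape in $\mathcal F$ whose graph has this minor, and take the single task with one edge on each of its scopes.

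The nodes contracted to grid cell $(s,t)$ hold a pair $(z,z')$ of vertices of $H$. The two vertices must be equal if $s=t$ and adjacent otherwise. All other nodes have one-element lists. Along edges of the graph, we require nodes of one cell to agree, horizontally neighboring cells to agree on $z$, and vertically neighboring cells to agree on $z'$. Each requirement goes into the table of a scope containing its two nodes.

The proposal is read from the diagonal cells. Every solution proposes a clique, and every clique yields a solution. This is a trap with error $0$ and degree depending only on $r$.

*Unbounded windmills.* Scopes have only finitely many sizes, and $\mathcal F$ is hereditary. So there are $s\ge1$ and $b\ge2$ such that $\mathcal F$ contains every windmill with a core of size $s$ and scopes of size $s+b$, together with any number of isolated nodes.

Create $L$ blocks. Each has $\kappa$ nodes whose lists are the vertex set of $H$, and $b-2$ filler nodes with one-element lists. After all the blocks, place $s$ core nodes with one-element lists. For each pair of vertex nodes in a block, take the edge whose scope consists of that pair, the block's fillers and the core. This edge requires the two vertices to be adjacent. The task contains one such edge from each block, chosen independently and uniformly, so its shape is in $\mathcal F$.

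The proposal is the tuple of a block that holds a clique, if there is one, and that of the first block otherwise. Putting a clique in every block gives condition (a). If no block holds a clique, then every block has a violated edge. All these edges are checked at node $n$, so the attempt is stopped there except with probability at most $\varepsilon=(1-\kappa^{-2})^L$. For fixed $\kappa$ we have $n=O(L)$, so $8K(n)\varepsilon\le1$ for large $L$. ∎

## 6. Extensions

### 6.1. Cheapest Solutions and Unknown Treewidth

Many tasks ask for the cheapest valid booking. Suppose each object has a known rational cost, given with the episode, and a solution whose total cost is not minimum also counts as a mistake. In that case the teacher lets the attempt finish. Traces are always cheapest solutions.

Our mistake bounds are unchanged if step 3 attempts a cheapest member of $R_n$ and deletes the edges violated by any trace it receives. A cheaper trace lies outside $R_n$, so it removes an edge.

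A cheapest member can be found by linear programming. Put a probability distribution on each table of the summary, require the marginals to agree on intersections, and minimize the expected cost. Feasible distributions on the bags of a tree decomposition combine into a distribution over assignments with the same marginals [20]. By Lemma 8 in Appendix A, it is supported on $R_n$. The program therefore gives the exact minimum, and fixing one node at a time gives a minimizer.

Algorithm 1 also need not be told $k$. Run it with $k=1,2,\dots$, attempting an arbitrary assignment if a search breaks down. Restart with the next value whenever the current mistake bound is exceeded. The value never passes the true treewidth $k\geq1$, so the total is $O(kmn^2+n^{k+1})$ mistakes.

### 6.2. Learning from Traces Alone

Suppose the teacher only reports failure and shows a trace, without saying where the attempt went wrong. Then bounded treewidth is not enough. Take the windmill trap with $b=2$ and remove its core. The tasks are matchings, and the answer "failed" is correct except with probability $\varepsilon$. The proof of Lemma 5 applies unchanged, so under Assumption W even matchings are not efficiently learnable.

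If we also drop the explicit lists, no complexity assumption is needed. The next result concerns relations used in [21]. The elimination method has mistake bound $O(n^2)$ in this setting too, but no program can implement it.

**Proposition 2.** *Let nodes range over all natural numbers and all finite lists of them, and let $\mathcal M$ contain equality, first, rest, count, sum and average. Let each episode fix the values of three nodes, and let the teacher provide only failure reports and traces. There is a constant $n_0$ such that, for $n\ge n_0$, every deterministic computable learner can be forced to make $2^{n-n_0}-1$ mistakes on a task with $n$ nodes.*

*Proof.* The fixed nodes hold $0$, $1$ and a program index $x$. We can express $c=a+b$ by a list with first element $a$ and sum $c$, whose rest has first element $b$ and count $1$. We can express $c=ab$ by a list with count $a+1$, average $b$ and sum $c+b$.

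Every decidable set of tuples of natural numbers is Diophantine [16]. Hence there is a fixed task $T_0$, with $n_0$ nodes including $t$ and $u$, whose solutions realize exactly the triples $(x,t,u)$ of natural numbers such that
$$u=1,\qquad\text{or}\qquad u=0\ \text{ and program }x\text{ halts within }t\text{ steps.}$$

Add nodes $y_1,\dots,y_{n-n_0}$. For a bit vector $\theta$, let $T_\theta$ extend $T_0$ by requiring $y_i=u$ when $\theta_i=1$ and $y_i=0$ when $\theta_i=0$. Every episode has a solution, with $u=1$ and $y=\theta$.

After any history consistent with some $\theta$, the learner must therefore answer for every $x$. The number $t(x)$ that it puts at node $t$ is a total computable function of $x$, where we take $t(x)=0$ if it puts a list there. By Kleene's recursion theorem, some program $x$ computes $t(x)$, runs for more than $t(x)$ further steps, and halts.

Present this $x$. The learner's attempt cannot be a solution with $u=0$, so it solves $T_\theta$ for at most one $\theta$. Report failure, and show a trace with $u=0$, $y=0$ and $t$ large enough. This trace solves every $T_\theta$. Each round excludes at most one $\theta$, so some $\theta$ is consistent with $2^{n-n_0}-1$ such rounds. ∎

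## 7. Related Work

Our starting point is the work of Walsh, Littman and Borgida [21], who bound mistakes in the sense of Littlestone [15] and leave the complexity of reasoning with different relations for further study. Their model also covers XML structure and the prediction of outputs, which we do not treat. The explicit lists and the report of the stopping node are our additions. More general results on apprenticeship learning [22] bound the number of traces given the ability to plan in learned models. Our results concern the case in which that ability is the bottleneck.

For known tasks, the tractability of bounded treewidth is due to Freuder [11] and others, and its necessity to Grohe, Schwentick and Segoufin [12]. Dalmau, Kolaitis and Vardi [5] showed that local consistency can succeed without being given a decomposition. Definition 6 is a relational form of conditional independence. Related notions have been used to recover structure from a given relation [8] and from samples of a distribution [17]. Our learner has neither: the relation changes with every episode, and finding even one of its members is the problem to be solved.

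In constraint acquisition with partial queries [4], the learner asks about subsets of variables of its own choosing and can thereby locate a violated constraint. In the trial-and-error model of Bei, Chen and Zhang [2], developed further by Ivanyos et al. [13], one hidden instance is solved through repeated attempts, each of which reveals information about a violated constraint. Our agent gets one attempt per instance, and the stopping node can leave many edges under suspicion. This difference matters. If the teacher named a violated edge, the agent could enforce only the named edges and would make at most $|T|$ mistakes.

Gaps between the sample complexities of bounded and unbounded learners go back to Decatur, Goldreich and Ron [7], who used cryptographic assumptions. Daniely, Linial and Shalev-Shwartz [6] proved such a gap for halfspaces over sparse vectors, from an assumption about random formulas. Recently, Jimenez, Kozachinskiy and Opazo [14] used one-way functions to rule out polynomial-time mistake-bounded generation for some simple families. Theorem 1 gives a gap of unbounded degree for conjunctions of binary relations. It rests on a worst-case assumption, and it is matched by an algorithm to within two in the exponent.

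## 8. Conclusions

This paper studied task learning by agents that must compute their own inputs in polynomial time. With explicit lists and a teacher who stops the agent at its first error, binary tasks of treewidth $k$ can be learned with $O(n^{k+1})$ traces. Under Assumption W, $o(n^{k-1})$ traces are not enough, although $O(n^2)$ suffice without a time limit. Under the same assumption, treewidth and windmills are the only obstructions to efficient learning for hereditary classes of fixed arity.

Three questions remain open. We have not determined the exact exponent between $k-1$ and $k+1$. Our hard episodes use lists much longer than $n$, so better mistake bounds may be possible when list lengths are polynomial in $n$. Finally, we have not treated lists that depend on service outputs revealed only during the episode.

## Appendix A. Proofs of Lemmas 1 and 4

Fix a tree decomposition of $G$ of width at most $k$ in which no bag contains an adjacent bag. Any decomposition can be brought to this form by merging bags. Adjacent bags then share at most $k$ nodes. Root the tree and list the bags with parents before children.

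**Lemma 8.** *Let $R$ be $(G,k)$-split. If an assignment $x$ agrees on each bag with some member of $R$, then $x\in R$.*

*Proof.* We show by induction that some $a\in R$ agrees with $x$ on the first $i$ bags. This holds for the root. Let $W$ be the next bag, and let $S$ be its intersection with its parent. Let $B$ consist of the nodes outside $S$ that occur in $W$ or its descendants, and let $A$ be the remaining nodes outside $S$. Then $(A,S,B)$ is a separation with $|S|\le k$, and the earlier bags lie in $A\cup S$.

Choose $b\in R$ that agrees with $x$ on $W$. Since $a_S=x_S=b_S$, the assignment $a[B\leftarrow b]$ belongs to $R$. It agrees with $x$ on $W$ and on all earlier bags. ∎

*Proof of Lemma 1.* Delete from the summary all tuples that leave the box. Then repeatedly delete any tuple for which some other table has no tuple agreeing with it on their common nodes. Answer yes if no table becomes empty. There are $(nN)^{O(k)}$ tuples, which gives the time bound.

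If $R$ has a member in the box, its projections are never deleted, so the answer is yes. Conversely, suppose no table becomes empty. Choose a remaining tuple for the root bag. For each later bag, choose a remaining tuple that agrees with the one chosen for its parent. Since the bags containing a node are connected, these choices define an assignment in the box. It belongs to $R$ by Lemma 8. ∎

*Proof of Lemma 4.* Fix $j$ and consider the scopes of the true edges checked at $j$. Choose a maximal family of disjoint pairs of nodes, each pair contained in one of these scopes, and let $\mu$ be its size. By maximality, $j$ together with the paired nodes is a hub. It remains to bound $\mu$.

A scope contains at most $r/2$ of the pairs. We can therefore choose at least $2\mu/r$ distinct scopes and assign to each a different pair that it contains. The sunflower lemma [10] says that any sufficiently large family of sets of size at most $r$ contains $L+r$ sets whose pairwise intersections all equal one core. If $\mu$ is large enough in terms of $L$ and $r$, we obtain such a family among the chosen scopes.

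Its core contains $j$ and has at most $r$ nodes, so it meets at most $r$ of the assigned pairs. At least $L$ of the scopes thus have two nodes outside the core. They form a windmill with $L$ blades, which is a contradiction. ∎
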